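# An Integer Intersection Theorem for Smooth Bisubmodular Polytopes and Oda's Conjecture in Type B

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finding a common integer point of two integral bisubmodular polytopes includes the matroid parity problem and requires exponentially many function evaluations in general. We show that this difficulty disappears when both polytopes are smooth with respect to the standard lattice. Smoothness means that the Hasse diagram of the signed poset at each extreme point is a forest with at most one selfloop per component. For two such polytopes, the convex hull of the common integer points is cut out of their intersection by blossom inequalities on pairs of Hasse diagrams. A linear function can be maximized over these points in polynomial time with evaluation oracles. We deduce that, if the two polytopes also have the same normal fan, then every integer point of their sum is a sum of integer points of the two. In particular, Oda's integer decomposition conjecture holds for smooth generalized permutohedra of type B in every dimension. The proofs apply more generally to systems of $\{0,\pm1\}$-inequalities whose tight inequalities form a signed laminar family at every solution.

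**Keywords:** bisubmodular polyhedra, signed posets, matroid parity, smooth polytopes, integer decomposition property.

## 1. Introduction

J. Edmonds [9] proved that the intersection of two integral polymatroids is integral. One consequence is that a polymatroid $P$ with integer extreme points has the *integer decomposition property*: every integer point of $kP$ is a sum of $k$ integer points of $P$. Bisubmodular polyhedra ([8], [5], [3]) inherit the greedy algorithm from polymatroids, but neither of these two theorems.

Indeed, the integer intersection problem for bisubmodular polyhedra contains matroid parity, which needs exponentially many oracle calls ([16], [17]). Unweighted min-max theorems are known for linear matroids [17], under hypotheses on double circuits ([7], [19]), and for certain jump systems [18]. Weighted parity is solvable for gammoids [27] and for matroids given by a matrix [15].

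The decomposition property fails already for a tetrahedron. It should hold for smooth polytopes, according to a conjecture that goes back to T. Oda [20] and concerns all smooth lattice polytopes. Known cases of the conjecture include polygons [11], polytopes whose facet normals are roots of a classical root system [22], polytopes with long edges [14], and smooth combinatorial products of simplices [6]. For bisubmodular polytopes it is the edges that are parallel to roots. The closest result known to us is due to M. Vallée [28], who showed that integral bisubmodular polytopes have regular triangulations whose simplices have normalized volumes equal to powers of two.

K. Ando and S. Fujishige [1] described the edges at an extreme point of a bisubmodular polyhedron by the Hasse diagram of a signed poset. Smoothness can be read from these diagrams. We prove the following for two smooth integral bisubmodular polytopes $P_1$ and $P_2$.

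(I) The integer hull of $P_1\cap P_2$ is determined within $P_1\cap P_2$ by blossom inequalities, each using one Hasse diagram of $P_1$ and one of $P_2$ (Theorem 3.4).

(II) An optimal common integer point can be found in polynomial time from evaluation oracles (Theorem 3.5).

(III) If $P_1$ and $P_2$ have the same normal fan, every integer point of $P_1+P_2$ is a sum of integer points of $P_1$ and $P_2$. Hence every smooth integral bisubmodular polytope has the integer decomposition property (Corollary 3.7).

No representation by a graph or a matrix is assumed. Every integer-valued strictly bisubmodular function gives a smooth polytope, so the exponential lower bound depends on functions in the boundary of the cone of bisubmodular functions.

The proof replaces each polytope by a laminar subsystem of its inequalities. Two such subsystems form a bidirected flow problem, to which the theorem of Edmonds and E. L. Johnson [10] applies. An integer optimum depends on inequalities of slack one as well as on tight ones, and this obstructs the usual uncrossing argument. We keep instead a real point of the polytope at which every selected inequality has slack less than one. The next inequality is the first one met on the segment from this point to the current optimum, and it never crosses those that are still needed. Choosing a cut along such a segment is an idea of A. F. Veinott [29]. Our local laminarity condition is related to the total dual laminarity of A. Frank, T. Király, J. Pap and D. Pritchard [12].

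Section 2 collects the facts on Hasse diagrams and laminar systems that we use. Section 3.1 treats smoothness. The intersection theorem is proved in Section 3.2, the algorithm is given in Section 3.3, and the decomposition theorem is proved in Section 3.4. Section 3.5 contains examples showing the role of the hypotheses.

Bisubmodular polytopes are also called generalized permutohedra of type B [2]. Smoothness always refers to the lattice $\mathbf Z^V$, and we do not treat the root lattices of types C and D. Oda also asked about sums in which the normal fan of one summand strictly refines that of the other. That stronger question is not settled here.

## 2. Definitions and Preliminaries

Let $V$ be a set of $n\ge1$ elements. We write $\chi_v$ for the unit vector of $v\in V$ and put $x(U)=\sum_{v\in U}x(v)$. A rational polyhedron is *integral* if it is the convex hull of its integer points. This is equivalent to each minimal face containing an integer point [25].

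### 2.1. Bisubmodular polytopes and Hasse diagrams

A *signed set* is a vector $A\in\{0,\pm1\}^V$, and $3^V$ is the set of all signed sets. The support of $A$ is denoted by $\operatorname{supp}A$. We write $A\sqsubseteq B$ if $A$ and $B$ agree on $\operatorname{supp}A$. Let $A\sqcup B$ be the sign vector of $A+B$, and put $A\sqcap B=A+B-(A\sqcup B)$. A function $f:3^V\to\mathbf Z$ with $f(0)=0$ is *bisubmodular* if

$$f(A)+f(B)\ge f(A\sqcup B)+f(A\sqcap B)\qquad(A,B\in3^V). \tag{2.1}$$

It defines the *integral bisubmodular polytope*

$$\mathrm P_*(f)=\{x\in\mathbf R^V\mid \langle A,x\rangle\le f(A)\ \ (A\in3^V)\}. \tag{2.2}$$

The extreme points of $\mathrm P_*(f)$ are integer vectors, and the greedy algorithm finds one that maximizes a given linear function ([8], [5]).

An extreme point $u$ has an associated signed poset in the sense of V. Reiner [24]. Its Hasse diagram $\mathcal H(u)$ is a bidirected graph on $V$. An arc $a$ joining distinct vertices $v$ and $w$ has boundary $\partial a=\pm\chi_v\pm\chi_w$, and a selfloop at $v$ has boundary $\pm2\chi_v$. Put $\rho_a=\partial a$ in the first case and $\rho_a=\frac12\partial a$ in the second.

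**Theorem 2.1** ([1, Section 3.2]): *The vectors $\rho_a$, for the arcs $a$ of $\mathcal H(u)$, are the primitive generators of the extreme rays of the tangent cone of $\mathrm P_*(f)$ at $u$. Given $u$ and an evaluation oracle for $f$, the signed poset, and hence $\mathcal H(u)$, can be computed in polynomial time.* □

Conversely, an integral polytope whose edges are all parallel to vectors $\chi_v$ or $\chi_v\pm\chi_w$ is of the form (2.2); see [2].

An integral polytope is *smooth* if, at every extreme point, the primitive edge vectors form a basis of the lattice of integer vectors in their linear span. We do not require full dimension.

### 2.2. Laminar systems and odd inequalities

By a *system* we mean a finite family of inequalities

$$\langle A_i,x\rangle\le b_i\qquad(i\in I), \tag{2.3}$$

where each $A_i$ is a nonzero signed set and each $b_i$ is an integer. For $i\in I$ and $J\subseteq I$ define the *slacks*

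$$s_i(x)=b_i-\langle A_i,x\rangle,\qquad s_J(x)=\sum_{i\in J}s_i(x). \tag{2.4}$$

Let $I(x)=\{i\in I\mid s_i(x)=0\}$ be the set of inequalities *tight* at $x$.

Two signed sets $A$ and $B$ *cross* if their supports intersect and none of $A\sqsubseteq B$, $A\sqsubseteq-B$, $B\sqsubseteq A$, $B\sqsubseteq-A$ holds. A set $J\subseteq I$ is *laminar* if no two of the $A_i$ $(i\in J)$ cross. Negating some of the $A_i$ preserves laminarity, and $\pm\chi_v$ crosses nothing.

**Lemma 2.2:** *If $I$ is laminar, the solution set of (2.3) is integral.*

(Proof) For each maximal support choose one $A_i$ with that support. These supports are disjoint, so we can reverse the signs of coordinates to make all the chosen vectors nonnegative. Every $A_i$ is then, up to sign, the characteristic vector of a member of an ordinary laminar family. Such a matrix is totally unimodular [26]. □

Call $J\subseteq I$ *odd* if every component of $\sum_{i\in J}A_i$ is even and $\sum_{i\in J}b_i$ is odd. Then $s_J(x)$ is an odd integer for every integer vector $x$. Hence every integer solution of the inequalities in $J$ satisfies the *odd inequality*

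$$s_J(x)\ge1. \tag{2.5}$$

These are the $\{0,\frac12\}$-cuts of [4].

We use the following theorem of Edmonds and Johnson (see also [26, Chapter 36]).

**Theorem 2.3** ([10]): *Let $M$ be an integer matrix in which the absolute values of the entries of each column sum to at most two, and let $d$ be an integer vector. For a set $U$ of rows, let $\delta(U)$ be the set of columns whose entries in $U$ have an odd sum. Then the convex hull of the nonnegative integer solutions of $M\xi=d$ is determined by $\xi\ge0$, $M\xi=d$ and*

$$\xi(\delta(U))\ge1\qquad(d(U)\text{ odd}). \tag{2.6}$$

□

**Lemma 2.4:** *Suppose that $I$ is the disjoint union of two laminar sets. A solution $p$ of (2.3) is a convex combination of integer solutions if and only if it satisfies all odd inequalities. For rational $p$, a violated odd inequality can be found in polynomial time if there is one.*

(Proof) The "only if" part was noted above. Let $L_1$ and $L_2$ be the two laminar sets. Write the system as equations

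$$(e_i)\qquad \langle A_i,x\rangle+\xi_i=b_i\qquad(i\in I) \tag{2.7}$$

with $\xi_i\ge0$.

Order each $L_k$ by nondecreasing size of support. The *parent* of $i\in L_k$ is the first later index $j\in L_k$ with $\operatorname{supp}A_i\subseteq\operatorname{supp}A_j$, if there is one. In that case let $\varepsilon_i=\pm1$ satisfy $\varepsilon_iA_i\sqsubseteq A_j$. By laminarity, the indices in $L_k$ whose supports contain a given $v$ form a sequence in which each is the parent of the preceding one.

Replace every $e_j$ by $e_j-\sum_i\varepsilon_ie_i$, summed over the original equations of the children $i$ of $j$. This transformation is triangular and gives an equivalent system. In it, $x(v)$ occurs in at most one equation of each $L_k$. The variable $\xi_i$ occurs only in the equations of $i$ and of its parent. All nonzero coefficients are $\pm1$. Substituting $x=x^+-x^-$ with $x^\pm\ge0$, we obtain a system $M\xi=d$, $\xi\ge0$ as in Theorem 2.3.

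Lift $p$ to a solution $\xi^p$ in which all components of $x^+$ and $x^-$ are at least one. If $\xi^p$ satisfies (2.6), then $p$ is a convex combination of integer solutions of (2.3).

Suppose that $\xi^p$ violates (2.6) for $U$. Then $\delta(U)$ contains no column of $x^\pm$. The sum of the equations in $U$ has the form $\sum_i\mu_ie_i$ with integers $\mu_i$, and $\mu_i$ is its coefficient of $\xi_i$. Thus $\delta(U)$ corresponds to $J=\{i\mid\mu_i\text{ odd}\}$. In this sum the coefficients of $x$ are even and the right-hand side is odd. Therefore $J$ is odd and $s_J(p)<1$.

Finally, regard the rows of $M$ as vertices and the nonzero columns as edges, joining a column with one nonzero entry to an extra vertex. Testing (2.6) is then a minimum odd cut problem, which is solvable in polynomial time [21]. □

### 2.3. Locally laminar systems

We call a system *locally laminar* if it has a solution and $I(x)$ is laminar for every solution $x$. Its solution set is called a *locally laminar polyhedron*. The whole system may contain many crossing pairs.

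**Lemma 2.5:** *Let $P$ be the solution set of a locally laminar system.*

(i) *$P$ is integral.*

(ii) *Suppose that $p\in P$, $J\subseteq I$ and $s_J(p)<1$. In any representation of $p$ as a convex combination of integer points of $P$, one of these points $u$ satisfies $J\subseteq I(u)$. In particular, $J$ is laminar.*

(Proof) A minimal face of $P$ is the affine space defined by its tight inequalities. These form a laminar set, so the face contains an integer point by Lemma 2.2. This proves (i). For (ii), the affine function $s_J$ takes nonnegative integer values at the integer points of $P$. If an average of such values is less than one, one of them is zero. □

A bounded locally laminar polyhedron is an integral bisubmodular polytope. To see this, apply the elimination in the proof of Lemma 2.4 to the equations of an edge. Each variable then occurs in at most one equation, with coefficient $\pm1$. So the edge is parallel to some $\chi_v$ or $\chi_v\pm\chi_w$.

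## 3. Integer Points of Bisubmodular Polytopes

We first show that smooth bisubmodular polytopes are locally laminar, and then work with locally laminar systems.

### 3.1. Smoothness and Hasse diagrams

The first assertion below is the signed counterpart of the description of simple generalized permutohedra by tree posets [23].

**Theorem 3.1:** *An integral bisubmodular polytope $P$ is smooth if and only if, for every extreme point $u$, each connected component of $\mathcal H(u)$ consists of a tree and at most one selfloop.*

*In that case $P$ is the solution set of a locally laminar system, whose inequalities tight at $u$ can be computed from $u$ and $\mathcal H(u)$ in polynomial time.*

(Proof) Consider a component of $\mathcal H(u)$ with vertex set $K$. The vectors $\rho_a$ of a spanning tree, together with one vector $\pm\chi_v$ $(v\in K)$, form a basis of $\mathbf Z^K$, as is seen by removing leaves other than $v$. This proves the "if" part.

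Any other component has either more than $|K|$ arcs, or exactly $|K|$ arcs and no selfloop. In the first case its vectors are dependent. In the second case they are dependent, or they span $\mathbf R^K$ but generate only vectors with an even sum of components. This proves the "only if" part.

Now let $P$ be smooth. For an extreme point $u$, choose $\sigma\in\{\pm1\}^V$ orthogonal to $\rho_a$ for every arc $a$ of $\mathcal H(u)$ other than the selfloops. This is possible because these arcs form a forest. For $W\subseteq V$, let $\sigma_W$ agree with $\sigma$ on $W$ and vanish elsewhere.

The space of linear functions constant on $P$ is spanned by the vectors $\sigma_K$, where $K$ runs over the components without a selfloop. These vectors have disjoint supports, so up to scaling they are the nonzero vectors of minimal support in that space. Hence these sets $K$ and the pairs $\pm\sigma_K$ do not depend on $u$. As the *root* of such a $K$ take its first element in a fixed order of $V$. In a component with a selfloop, the root is the vertex of the selfloop.

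For a tree arc $a$, let $W_a$ be the set of vertices that are separated from their root when $a$ is deleted. For a selfloop $a$, let $W_a$ be its whole component. Choose the sign in $A_a=\pm\sigma_{W_a}$ so that $\langle A_a,\rho_a\rangle=-1$. Then $\langle A_a,\rho_{a'}\rangle=0$ for every other arc $a'$. By Theorem 2.1, the tangent cone at $u$, translated to have apex $u$, is given by

$$\langle A_a,x\rangle\le\langle A_a,u\rangle,\qquad \langle\pm\sigma_K,x\rangle\le\langle\pm\sigma_K,u\rangle, \tag{3.1}$$

where $a$ runs over the arcs and $K$ over the components without a selfloop. The system (3.1) is laminar.

Take the union of the systems (3.1) over all $u$, without repetitions. It defines $P$. Each inequality of the first kind defines a facet and is uniquely determined by that facet. Indeed, an outer normal of a facet is unique up to a positive factor and the addition of a combination of the $\sigma_K$. The vector $A_a$ vanishes at the root of each such $K$ and has entries in $\{0,\pm1\}$, which removes both ambiguities.

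It follows that the inequalities of the union that are tight at $u$ are exactly (3.1). The inequalities tight at any point of $P$ are all tight at some extreme point. Hence the union is locally laminar. □

### 3.2. The intersection theorem

Consider two locally laminar systems on $V$, with disjoint index sets $I_1,I_2$ and solution sets $P_1,P_2$. They may be unbounded. Put $I=I_1\cup I_2$.

Fix a positive integer $N$, let $D=[-N,N]^V$, and let $I_0$ index the $2n$ inequalities of $D$. Let $c\in\mathbf R^V$ take distinct values at distinct integer points of $D$. For $L\subseteq I$ define

$$X(L)=\{x\in D\cap\mathbf Z^V\mid s_i(x)\ge0\ \ (i\in L)\}, \tag{3.2}$$

$$\gamma(L)=\max\{\langle c,x\rangle\mid x\in X(L)\}, \tag{3.3}$$

where $\gamma(L)=-\infty$ if $X(L)$ is empty. The following theorem is the main step.

**Theorem 3.2:** *There are laminar sets $L_1\subseteq I_1$ and $L_2\subseteq I_2$ such that $\gamma(L_1\cup L_2)=\gamma(I)$.*

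(Proof) Call $L\subseteq I$ *admissible* if, for $k=1,2$, the set $L\cap I_k$ is laminar and there is a real point $q_k\in P_k$ with

$$s_i(q_k)<1\qquad(i\in L\cap I_k). \tag{3.4}$$

The empty set is admissible, and so is every subset of an admissible set. For admissible $L$, the set $I_0\cup L$ is the union of the laminar sets $I_0\cup(L\cap I_1)$ and $L\cap I_2$. So Lemma 2.4 applies to it.

Choose an admissible $L$ with the smallest value of $\gamma(L)$, and suppose that $\gamma(L)>\gamma(I)$. Let $x^*$ be the unique maximizer of $c$ over $X(L)$. Then $x^*\notin P_1\cap P_2$, and we may assume that $x^*\notin P_1$. Put

$$L'=\{i\in L\mid s_i(x^*)\le1\}. \tag{3.5}$$

We first show that $x^*$ also maximizes $c$ over $X(L')$. Let $x'\in X(L')$ and put $y=x^*+\epsilon(x'-x^*)$ for a small $\epsilon>0$. Since $y\in\operatorname{conv}X(L')$, it satisfies the inequalities in $I_0\cup L'$ and their odd inequalities. Every $i\in L-L'$ has $s_i(x^*)\ge2$, and hence $s_i(y)\ge1$. So all slacks of $I_0\cup L$ are nonnegative at $y$, and every odd inequality involving an index of $L-L'$ holds there as well. By Lemma 2.4, $y\in\operatorname{conv}X(L)$. Therefore $\langle c,x'\rangle\le\langle c,x^*\rangle$.

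Next, let $q_1$ satisfy (3.4) for $L$. Let $t\in[0,1]$ be the largest number such that

$$r=(1-t)q_1+tx^* \tag{3.6}$$

belongs to $P_1$. Then $t<1$, and there is an index $j\in I_1$ with

$$s_j(r)=0,\qquad s_j(x^*)<0. \tag{3.7}$$

For every $i\in L'\cap I_1$ we obtain from (3.4)–(3.7)

$$s_i(r)+s_j(r)=(1-t)s_i(q_1)+t\,s_i(x^*)<1. \tag{3.8}$$

By Lemma 2.5(ii), $A_i$ and $A_j$ do not cross. Thus $(L'\cap I_1)\cup\{j\}$ is laminar, and each of its members has slack less than one at $r\in P_1$. Consequently $L'\cup\{j\}$ is admissible, with $r$ in place of $q_1$.

But $X(L'\cup\{j\})\subseteq X(L')-\{x^*\}$, and $x^*$ is the unique maximizer over $X(L')$. Hence $\gamma(L'\cup\{j\})<\gamma(L)$, contrary to the choice of $L$. □

From this we obtain the intersection theorem.

**Theorem 3.3:** *Let $P_1$ and $P_2$ be the solution sets of locally laminar systems indexed by $I_1$ and $I_2$. Then*

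$$\operatorname{conv}(P_1\cap P_2\cap\mathbf Z^V)=\{x\in P_1\cap P_2\mid s_J(x)\ge1\text{ for every odd }J\subseteq I_1\cup I_2\}. \tag{3.9}$$

(Proof) The left-hand side is contained in the right-hand side by (2.5). Suppose that $p$ belongs to the right-hand side only. Choose $N\ge\max_v|p(v)|+1$. The finite, possibly empty, set $X(I)$ does not contain $p$ in its convex hull. Hence there is a vector $c$ with

$$\gamma(I)<\langle c,p\rangle. \tag{3.10}$$

After a small perturbation, $c$ takes distinct values on $D\cap\mathbf Z^V$.

Let $L=L_1\cup L_2$ be given by Theorem 3.2. Each inequality of $I_0$ has slack at least one at $p$. So $p$ satisfies all odd inequalities of $I_0\cup L$, and Lemma 2.4 gives $p\in\operatorname{conv}X(L)$. Thus $\langle c,p\rangle\le\gamma(L)=\gamma(I)$, which contradicts (3.10). □

For smooth polytopes the description can be stated in terms of Hasse diagrams alone. Let $u$ be an extreme point of a smooth integral bisubmodular polytope $P$. Every $x\in P$ has a unique expression

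$$x=u+\sum_a\varphi(a)\rho_a, \tag{3.11}$$

where $a$ runs over the arcs of $\mathcal H(u)$. The coefficients $\varphi(a)$ are nonnegative affine functions of $x\in P$, and they are integers if $x$ is an integer vector. We call $\varphi$ the *flow of $x$ in $\mathcal H(u)$*. The *cut* of $U\subseteq V$ in $\mathcal H(u)$ consists of the arcs between $U$ and $V-U$ together with the selfloops at vertices of $U$.

**Theorem 3.4:** *Let $P_1$ and $P_2$ be smooth integral bisubmodular polytopes. A point $x\in P_1\cap P_2$ is a convex combination of common integer points if and only if*

$$\varphi_1(\delta_1(U))+\varphi_2(\delta_2(U))\ge1 \tag{3.12}$$

*for all extreme points $u_1$ of $P_1$ and $u_2$ of $P_2$ and all $U\subseteq V$ with $u_1(U)+u_2(U)$ odd. Here $\varphi_k$ is the flow of $x$, and $\delta_k(U)$ is the cut of $U$, in the Hasse diagram of $P_k$ at $u_k$.*

(Proof) *The "only if" part*: For a common integer point $x$, equation (3.11) gives

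$$x(U)\equiv u_k(U)+\varphi_k(\delta_k(U))\pmod 2\qquad(k=1,2). \tag{3.13}$$

So the left-hand side of (3.12) is a nonnegative odd integer.

*The "if" part*: Describe $P_1$ and $P_2$ by the systems of Theorem 3.1. By Theorem 3.3, it suffices to exclude an odd set $J$ with $s_J(x)<1$. For such a set, Lemma 2.5(ii) gives extreme points $u_k$ of $P_k$ with $J\cap I_k\subseteq I_k(u_k)$. The flows of $x$ satisfy

$$\sum_{a\in\mathcal H(u_1)}\varphi_1(a)\rho_a-\sum_{a\in\mathcal H(u_2)}\varphi_2(a)\rho_a=u_2-u_1. \tag{3.14}$$

Theorem 2.3 applies to (3.14), and its inequalities (2.6) are precisely (3.12). Therefore $x$ is a convex combination of integer points lying in both of the tangent cones, taken with apexes $u_1$ and $u_2$. These points satisfy the inequalities in $J$, and hence their odd inequality. This gives $s_J(x)\ge1$, a contradiction. □

### 3.3. Linear optimization

Let each of $P_1$ and $P_2$ be given in one of the following two ways:

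(a) as a smooth integral bisubmodular polytope $\mathrm P_*(f)$, by an evaluation oracle for $f$;

(b) as a bounded locally laminar polyhedron, by an explicit locally laminar system.

In case (a), the size of the input is $n+\log(2+\max_v|f(\pm\chi_v)|)$, and we refer to the system of Theorem 3.1. It may have exponentially many inequalities. In both cases we can maximize a linear function over $P_k$, and list $I_k(u)$ for a given extreme point $u$, in polynomial time. In case (a) this follows from the greedy algorithm and Theorems 2.1 and 3.1.

The following algorithm separates a rational vector $p$ from $\operatorname{conv}(P_1\cap P_2\cap\mathbf Z^V)$.

**Algorithm S**

**Step 1:** If $p\notin P_k$ for some $k$, return an inequality separating $p$ from $P_k$.

**Step 2:** For $k=1,2$, express $p$ as a convex combination of a set $E_k$ of at most $n+1$ extreme points of $P_k$.

**Step 3:** For each $u_1\in E_1$ and $u_2\in E_2$, test whether $p$ violates an odd inequality of $I_1(u_1)\cup I_2(u_2)$. If it does, return that inequality.

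**Step 4:** Report that $p\in\operatorname{conv}(P_1\cap P_2\cap\mathbf Z^V)$.

(End)

Steps 1 and 2 take polynomial time, by the equivalence of optimization and separation and the algorithmic form of Carathéodory's theorem [13, Chapter 6]. Step 3 consists of at most $(n+1)^2$ applications of Lemma 2.4.

Every inequality returned is valid for the common integer points. Conversely, suppose that $p\in P_1\cap P_2$ violates the odd inequality of $J$. By Lemma 2.5(ii), $J\cap I_k\subseteq I_k(u_k)$ for some $u_k\in E_k$ $(k=1,2)$. So the algorithm stops in Step 3. Theorem 3.3 therefore justifies Step 4.

The extreme points of the integer hull have polynomial encoding length. Applying the equivalence of separation and optimization [13] once more, we have the following.

**Theorem 3.5:** *Let each of $P_1$ and $P_2$ be given as in (a) or (b), and let $c$ be a rational vector. In polynomial time one can find a common integer point of $P_1$ and $P_2$ maximizing $c$, or decide that there is no common integer point.* □

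For example, suppose that $V$ is partitioned into pairs $\{v,v'\}$. The equations $x(v)=x(v')$, together with integer bounds on the variables, form a laminar system. Thus Theorem 3.5 solves the weighted parity problem over every polytope given as in (a) or (b).

### 3.4. Sums and integer decomposition

An integer vector $z$ is a sum of integer points of $P$ and $Q$ exactly when $P\cap(z-Q)$ contains an integer point. When the normal fans of $P$ and $Q$ agree, there is a natural real point of this intersection that violates no odd inequality.

**Theorem 3.6:** *Let $P$ be a bounded locally laminar polyhedron, and let $Q$ be an integral polytope with the same normal fan. Then $Q$ is locally laminar and*

$$(P+Q)\cap\mathbf Z^V=(P\cap\mathbf Z^V)+(Q\cap\mathbf Z^V). \tag{3.15}$$

(Proof) Let $\langle A_i,x\rangle\le b_i$ $(i\in I_1)$ be a locally laminar system for $P$. We may discard the inequalities that are nowhere tight. Let $u_1,\dots,u_m$ be the extreme points of $P$, and let $v_t$ be the extreme point of $Q$ with the same normal cone as $u_t$.

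Put $b_i'=\max\{\langle A_i,y\rangle\mid y\in Q\}$, which is an integer. Then $\langle A_i,v_t\rangle=b_i'$ holds if and only if $A_i$ lies in the common normal cone, that is, if and only if $i\in I_1(u_t)$. These $A_i$ generate that cone. Hence the inequalities $\langle A_i,y\rangle\le b_i'$ form a locally laminar system for $Q$.

Let $z\in(P+Q)\cap\mathbf Z^V$. The polytope $z-Q$ has the locally laminar system

$$\langle-A_i,x\rangle\le b_i'-\langle A_i,z\rangle, \tag{3.16}$$

which we index by a disjoint copy $I_2$ of $I_1$. The extreme points of $P+Q$ are the vectors $u_t+v_t$. So $z=\sum_t\lambda_t(u_t+v_t)$ for some $\lambda_t\ge0$ with sum one. Put

$$p=\sum_t\lambda_tu_t=\sum_t\lambda_t(z-v_t)\in P\cap(z-Q). \tag{3.17}$$

Suppose that $s_J(p)<1$ for an odd set $J\subseteq I_1\cup I_2$, and put $J_k=J\cap I_k$. By (3.17),

$$s_J(p)=\sum_t\lambda_t\bigl(s_{J_1}(u_t)+s_{J_2}(z-v_t)\bigr). \tag{3.18}$$

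Each expression in parentheses is a nonnegative integer, so it vanishes for some $t$. For this $t$, every inequality in $J$ has coefficient vector $\pm A_i$ with $i\in I_1(u_t)$. Therefore $J$ itself is laminar. By Lemma 2.2, $p$ is a convex combination of integer solutions of the inequalities in $J$. Hence $s_J(p)\ge1$, a contradiction.

Thus $p$ satisfies all odd inequalities. By Theorem 3.3, $P\cap(z-Q)$ contains an integer point $x$. Then $z=x+(z-x)$ is the required decomposition. The reverse inclusion in (3.15) is clear. □

A sum of polytopes with a common normal fan again has that normal fan. So Theorems 3.1 and 3.6 give the following by induction on $k$.

**Corollary 3.7:** *Let $P_1,\dots,P_k$ be smooth integral bisubmodular polytopes with the same normal fan. Then every integer point of $P_1+\dots+P_k$ is a sum $x_1+\dots+x_k$ with $x_i\in P_i\cap\mathbf Z^V$.*

*In particular, every smooth integral polytope in $\mathbf R^V$ whose edges are parallel to vectors $\chi_v$ or $\chi_v\pm\chi_w$ has the integer decomposition property.* □

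Given an oracle for $f$ with $P=\mathrm P_*(f)$ smooth, an integer point $z$ of $kP$ can be decomposed in time polynomial in $k$ and the size of the input. It suffices to apply Theorem 3.5 to $P$ and $z-(k-1)P$, and to repeat with the remainder.

In toric language, consider a smooth projective toric variety whose fan, taken with respect to $\mathbf Z^V$, is a coarsening of the Coxeter fan of type $B_n$. Corollary 3.7 says that the multiplication map $H^0(\mathcal L)\otimes H^0(\mathcal M)\to H^0(\mathcal L\otimes\mathcal M)$ is surjective for all ample line bundles $\mathcal L$ and $\mathcal M$ on it.

### 3.5. Examples

**Strictly bisubmodular functions.** Suppose that (2.1) is strict whenever $A$ and $B$ are incomparable under $\sqsubseteq$. Since $A+B=(A\sqcup B)+(A\sqcap B)$, the signed sets tight at any point of $\mathrm P_*(f)$ form a chain. At an extreme point this chain has $n$ nonzero members, which form a basis of $\mathbf Z^V$. So $\mathrm P_*(f)$ is smooth.

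**The size of the class.** Start from the cube $[0,2]^V$ with $n\ge2$. Choose corners no two of which are adjacent, and impose $\|x-w\|_1\ge1$ at each chosen corner $w$. The result is a smooth bisubmodular polytope. There are at least $2^{2^{n-1}}$ such polytopes, so they cannot all be encoded by networks or matrices of polynomial bit size.

**Odd inequalities are needed.** Let $P$ be the smooth octagon

$$0\le x,y\le3,\qquad 1\le x+y\le5,\qquad -2\le x-y\le2. \tag{3.19}$$

The intersection of $P$ and $(5,3)-P$ has the extreme point $(\frac52,\frac52)$. It is cut off by the odd inequality $y\le2$, which comes from $x+y\le5$ and $-x+y\le0$. Thus Corollary 3.7 cannot be obtained from the integrality of the intersection, as it is for polymatroids.

**Simplicity is not enough for decomposition.** The tetrahedron with extreme points $(0,0,0)$, $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$ is a simple integral bisubmodular polytope. Its Hasse diagram at the origin is a triangle. The point $(1,1,1)$ lies in twice the tetrahedron, but it is not a sum of two of its integer points.

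**Both polytopes need the hypothesis.** Let $\mathcal C$ be a family of $r$-element subsets of $V$, any two of which share at most $r-2$ elements. Consider the system

$$0\le x(v)\le1\ \ (v\in V),\qquad x(V)=r,\qquad x(C)\le r-1\ \ (C\in\mathcal C). \tag{3.20}$$

For $2\le r\le n-2$ it describes the base polytope of a sparse paving matroid. If the inequalities of $C$ and $C'$ are both tight at a solution $x$, then

$$2r-2=x(C\cap C')+x(C\cup C')\le|C\cap C'|+r. \tag{3.21}$$

So (3.20) is locally laminar whenever distinct members of $\mathcal C$ share at most $r-3$ elements.

The bound $r-3$ cannot be replaced by $r-2$ in the conclusion of Theorem 3.3. Let $V$ consist of four pairs, let $r=4$, and let $\mathcal C$ consist of the six unions of two pairs. Let $P_1$ be given by (3.20), and let $P_2$ be given by $0\le x\le1$ and $x(v)=x(v')$ for each pair. Then $P_2$ is smooth, and $P_1\cap P_2$ has no integer point.

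However, $p=(\frac12,\dots,\frac12)\in P_1\cap P_2$ satisfies every odd inequality. Indeed, an odd set $J$ with $s_J(p)<1$ contains no inequality of $\mathcal C$ and at most one bound. All the equations have supports of even size, so $J$ contains no bound at all. But the equations have a common integer solution, so no set of them is odd. Larger matroids of this kind give the exponential lower bounds for matroid parity in [16] and [17].
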